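\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\payoff}[2]{\pi_{#1,#2}}
\newcommand{\pa}[1]{\left( #1 \right)}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\producer}{\mathcal{P}}
\newcommand{\scrounger}{\mathcal{S}}

\begin{document}
\title{More Food can Lower Fitness Exactly Below a Critical Finder's Share \\ in the Vacus--Korman Foraging Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vacus and Korman described a producer-scrounger game in which adding food can reduce consumption at the evolutionarily stable strategy. They proved that consumption declines over an interval of food levels when there are three animals and the finder's share is below $1/2$. We solve this game for every group size $n\geq 3$ and every finder's share $s\in[0,1)$. A decline occurs if and only if $s<s_n$, where $s_3=2/3$, $s_4=5/9$, $s_5=1/2$, and, for $n\geq 6$, $s_n$ is an explicit algebraic number between $1/(n-1)^2$ and $1/(n-3)^2$. The decline occupies a single interval, which we identify. We also find the largest fraction of consumption that can be lost: it is $1/2$ for three animals, $(2-\sqrt2)/3$ for four, and $(1+o(1))/n^2$ in large groups. For the companion model of workers in a company, we show that with any number $n\geq 2$ of workers who share their output, a continuous, concave, non-decreasing utility $\phi$ allows higher capabilities to lower payoffs, for some choice of the production parameters, if and only if $t\mapsto\phi(e^t)$ is not convex.
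\end{abstract}

\subsection*{}

\noindent Once Braess had shown that a new road can slow down every driver \cite{braess}, it became natural to ask when this happens and how much can be lost. For linear latency functions, for example, the travel time can grow by a factor of $4/3$ and no more \cite{RT}. This paper answers the same two questions for a related paradox in social foraging.

Animals that feed in groups can either search for food or exploit the discoveries of others. This choice is commonly studied through {\em Producer-Scrounger (PS)} games \cite{BS,vickery,GC}. Vacus and Korman \cite{VKarxiv,VKpnas} added to the classical game a second kind of food, which scroungers can also find. They discovered that making this food more abundant may drive so many animals to scrounge that everyone eats less, and they named this the {\em Reverse-Correlation} phenomenon. They found the same effect in a game between workers in a company. Harmful effects of abundance have also been reported in a public goods model with common resources \cite{CP}.

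The proofs of the phenomenon in \cite{VKarxiv} concern very small groups.\footnote{All statement numbers and comparisons refer to the arXiv version \cite{VKarxiv}.} The main theorem there (Theorem~2) gives a downward jump in consumption for two animals, and an interval of decline for three animals whose finder's share is below $1/2$. Four animals are treated by simulation. The underlying criterion (Lemma~10) compares the two ends of the range in which producers and scroungers coexist, and its hypothesis cannot be met by any group of four or more. For the company, the phenomenon is proved for two workers and one utility function (Theorem~15). We are not aware of later work that removes these restrictions.

Here we determine the shape of the entire payoff curve of the foraging game, for all groups of three or more. This gives a necessary and sufficient condition for the phenomenon and a tight bound on its size. Groups of at most five turn out to behave quite differently from larger ones. We then treat companies of arbitrary size.

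\subsection*{Results}

In both games, a parameter $\gamma$ measures how much an individual is able to find or produce. We study the payoff $\pi_\star(\gamma)$ at the Evolutionarily Stable Strategy (ESS), in which each player independently produces with probability $p_\star(\gamma)$ (see Methods). Formal statements and proofs are given in the Supplementary Information (SI).

\paragraph{The Foraging game.}
We use the model of \cite{VKarxiv} unchanged. There are $n$ animals. A producer finds $1+\gamma$ calories and a scrounger finds $\gamma$ calories, where $\gamma\geq 0$. The finder keeps a fraction $s\in[0,1)$, the {\em finder's share}, and the rest is divided evenly among the finder and the scroungers. With $k$ producers in the group, the payoffs are
\begin{equation}\label{eq:payoffs}
\pi_\producer^{(k)} = s(1+\gamma)+(1-s)\frac{1+\gamma}{1+n-k},
\qquad
\pi_\scrounger^{(k)} = \gamma+k(1-s)\frac{1+\gamma}{1+n-k}.
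\end{equation}

Our main result (Theorem~\ref{thm:foraging} in the SI) is that for every $n\geq3$, the Reverse-Correlation phenomenon occurs if and only if $s$ is below a threshold $s_n$. Below the threshold, $\pi_\star$ decreases on exactly one interval and increases elsewhere. At or above it, $\pi_\star$ is strictly increasing. The thresholds are
\[
s_3=\frac23,\qquad s_4=\frac59,\qquad s_5=\frac12,\qquad s_n=1-\frac{n}{H(r_n)}\quad\text{for } n\geq 6,
\]
where
\begin{equation}\label{eq:H}
H(p)=(n-1)+(n-2)p+\dots+2p^{n-3}+p^{n-2}=\sum_{j=0}^{n-2}(n-1-j)p^j,
\end{equation}
and $r_n$ is the unique solution of $H'(p)=H(p)$ in $(0,1)$. Thus, the sufficient condition $s<1/2$ for three animals is replaced by the exact condition $s<2/3$, and the decline seen in simulations with four animals occurs precisely when $s<5/9$.

\paragraph{The worst-case loss.}
Let $L_n$ be the largest fraction of its consumption that a group of $n$ animals can lose when food is added:
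\begin{equation}\label{eq:Ln}
L_n=\sup_{0\leq s<1}\ \sup_{0\leq\gamma<\gamma'}\ \pa{1-\frac{\pi_\star(\gamma')}{\pi_\star(\gamma)}}.
\end{equation}
We prove (Theorem~\ref{thm:loss}) that for every $n\geq3$,
\[
L_n=1-\frac{1}{(n-1)b_n},\qquad\text{where $b_n\in(0,1]$ solves } H(b_n)=n.
\]
Table~\ref{tab:values} lists the first values. Both $s_n$ and $L_n$ are asymptotic to $1/n^2$.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|ccccc}
$n$ & 3 & 4 & 5 & 6 & 7\\ \hline
$s_n$ & $2/3$ & $5/9$ & $1/2$ & $\approx0.099$ & $\approx0.051$\\
$L_n$ & $1/2$ & $(2-\sqrt2)/3$ & $\approx0.093$ & $\approx0.053$ & $\approx0.035$
\end{tabular}
\caption{{\bf The Foraging game.} The critical finder's share $s_n$ and the worst-case loss $L_n$. For every $n\geq6$, we have $1/(n-1)^2<L_n<s_n<1/(n-3)^2$.}
\label{tab:values}
\end{table}

\paragraph{The Company game.}
In the second model of \cite{VKarxiv}, each of $n\geq 2$ workers succeeds independently with probability $\rho\in(0,1]$. (This probability is called $p$ there.) The output $Q_i$ of worker $i$ is $0$ upon failure. Upon success, it is $\gamma>0$ for a producer and $a\gamma$ for a scrounger, where $a\in[0,1)$. The payoff is
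\begin{equation}\label{eq:company}
\pi_i=\phi\Big(sQ_i+\frac{1-s}{n-1}\sum_{j\neq i}Q_j\Big)-c_i ,
\end{equation}
where $c_i=c>0$ for a producer and $c_i=0$ for a scrounger. We assume that $s\in[1/n,1)$, and that the utility function $\phi:[0,\infty)\to\mathbb R$ is continuous, non-decreasing and concave.

For $\phi(x)=1-e^{-2x}$, the phenomenon was proved in \cite{VKarxiv} for $n=2$, $a=\rho=1/2$ and a suitable cost. We show that for this utility, for every $n\geq2$ and all $a,\rho\in(0,1)$, it occurs if and only if the cost is below an explicit positive threshold (Theorem~\ref{thm:exp}). Again, there is a single interval of decline.

\paragraph{A necessary and sufficient condition on the utility.}
Lastly, we ask which utility functions allow a {\em reversal}, meaning that some increase in $\gamma$ lowers the equilibrium payoff. For any fixed $n$ and $s$, a reversal occurs for some $a,\rho,c$ if and only if $t\mapsto\phi(e^t)$ is not convex (Theorem~\ref{thm:utility}). This covers every bounded non-constant utility. When $\phi$ is strictly concave and continuously differentiable, the reversal can be taken to include an interval of decline.

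For a twice differentiable $\phi$ with $\phi'>0$, the condition says that the relative risk aversion $-x\phi''(x)/\phi'(x)$ exceeds $1$ somewhere. This is the familiar condition under which a higher wage can reduce an individual's effort (see, e.g., \cite{chetty}). In a group, it also decides whether {\em payoffs} can fall. In a different model, of human work assisted by AI, a productivity paradox has been linked to absolute risk aversion \cite{ALZ}.

\subsection*{Discussion}

In the Foraging game, the Reverse-Correlation phenomenon belongs mainly to small groups. It disappears for every fixed $s>0$ once the group is large enough, and the threshold drops by a factor of about five between $n=5$ and $n=6$. The analysis suggests a reason for this drop. The payoff is convex over the range where the two strategies coexist, so its slope is lowest when the first scroungers appear. That slope is negative when $s<\frac{n+1}{3(n-1)}$. However, the first scroungers appear at a non-negative value of $\gamma$ only when $s\geq\frac{n-3}{n-1}$, and these two bounds meet at $n=5$. In larger groups a decline is possible only if the probability of producing is already below $2/n$ at $\gamma=0$, which leaves little production to be lost.

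The Company game has no such restriction on the share: for suitable production parameters, reversals occur for every group size and every $s\in[1/n,1)$.

Two limits of these results should be kept in mind. The thresholds concern the symmetric ESS, and we do not study foraging groups in which individuals hold different fixed roles. Also, for a general utility function our construction takes the success probability to be small. Describing all values of $a,\rho,c$ that give a reversal for a general utility remains open.

\subsection*{Methods}

Let $\payoff{q}{p}$ be the expected payoff of a player who produces with probability $q$ while each of the others independently produces with probability $p$. As in \cite{MS,VKarxiv}, $p_\star\in[0,1]$ is an {\em ESS} if every $q\neq p_\star$ satisfies one of the following:
\begin{itemize}
\item[(i)] $\payoff{p_\star}{p_\star}>\payoff{q}{p_\star}$;
\item[(ii)] $\payoff{p_\star}{p_\star}=\payoff{q}{p_\star}$ and $\payoff{p_\star}{q}>\payoff{q}{q}$.
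\end{itemize}
We write $\pi_\star=\payoff{p_\star}{p_\star}$. A game exhibits the {\em Reverse-Correlation phenomenon} if there is an interval of values of $\gamma$, of positive length, on which the ESS is unique and $\pi_\star$ is strictly decreasing. It exhibits a {\em reversal} if, for some $\gamma<\gamma'$, an ESS at $\gamma'$ has a lower payoff than an ESS at $\gamma$. The second notion is weaker, since it also includes downward jumps.

We locate the ESS through the gain from switching strategies, a standard method for multi-player games \cite{PLN}. The main new step is to express the curvature of the foraging payoff through the tails of a binomial distribution. Its sign then follows from the classical fact that this distribution has an increasing failure rate \cite{BP}. No proof relies on numerical computation.

\begin{thebibliography}{99}
\bibitem{braess} D. Braess. \"Uber ein Paradoxon aus der Verkehrsplanung. {\em Unternehmensforschung}, 12:258--268, 1968.
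\bibitem{RT} T. Roughgarden and \'E. Tardos. How bad is selfish routing? {\em Journal of the ACM}, 49(2):236--259, 2002.
\bibitem{BS} C. J. Barnard and R. M. Sibly. Producers and scroungers: a general model and its application to captive flocks of house sparrows. {\em Animal Behaviour}, 29:543--550, 1981.
\bibitem{vickery} W. L. Vickery, L.-A. Giraldeau, J. J. Templeton, D. L. Kramer, and C. A. Chapman. Producers, scroungers, and group foraging. {\em The American Naturalist}, 137(6):847--863, 1991.
\bibitem{GC} L.-A. Giraldeau and T. Caraco. {\em Social Foraging Theory}. Princeton University Press, 2000.
\bibitem{VKarxiv} R. Vacus and A. Korman. Enhanced food availability can deteriorate fitness through excessive scrounging. arXiv:2307.04920, 2023.
\bibitem{VKpnas} R. Vacus and A. Korman. Abundant resources can trigger reduced consumption: Unveiling the paradox of excessive scrounging. {\em Proceedings of the National Academy of Sciences}, 121:e2322955121, 2024.
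\bibitem{CP} X. Chen and M. Perc. Excessive abundance of common resources deters social responsibility. arXiv:1406.5170, 2014.
\bibitem{chetty} R. Chetty. A new method of estimating risk aversion. {\em American Economic Review}, 96(5):1821--1834, 2006.
\bibitem{ALZ} A. Aouad, T. Lykouris, and H. Zhong. Human-AI productivity paradoxes: Modeling the interplay of skill, effort, and AI assistance. arXiv:2605.11350, 2026.
\bibitem{MS} J. Maynard Smith. {\em Evolution and the Theory of Games}. Cambridge University Press, 1982.
\bibitem{PLN} J. Pe\~na, L. Lehmann, and G. N\"oldeke. Gains from switching and evolutionary stability in multi-player matrix games. {\em Journal of Theoretical Biology}, 346:23--33, 2014.
\bibitem{BP} R. E. Barlow and F. Proschan. {\em Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston, 1975.
\end{thebibliography}

\clearpage

\centerline{\huge Supplementary Information}
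\vspace{30pt}

\section{Uniqueness of ESS}

Let $d(p)=\payoff{1}{p}-\payoff{0}{p}$. Payoffs are affine in a player's own strategy, so
\begin{equation}\label{eq:affine}
\payoff{q}{p}-\payoff{q'}{p}=(q-q')\,d(p).
\end{equation}
An ESS $p$ is a best reply to itself, and therefore satisfies
\begin{equation}\label{eq:nash}
\payoff{p}{p}=\max\{\payoff{0}{p},\payoff{1}{p}\},\qquad p>0\implies d(p)\geq0,\qquad p<1\implies d(p)\leq0.
\end{equation}
If $d$ vanishes identically, then by Eq.~\eqref{eq:affine} there is no ESS. The next lemma is standard. It is \cite[Lemma~1]{VKarxiv} for monotone $d$, with the boundary cases included.

\begin{lemma}\label{lem:ESS}
If $d$ is continuous and strictly decreasing, then there is a unique ESS $p_\star$. It equals $1$ if $d(1)\geq0$, it equals $0$ if $d(0)\leq0$, and otherwise it is the zero of $d$.
\end{lemma}
\begin{proof}
In all three cases, every $q\neq p_\star$ satisfies $(p_\star-q)d(q)>(p_\star-q)d(p_\star)\geq0$. By Eq.~\eqref{eq:affine}, we get $\payoff{p_\star}{p_\star}\geq\payoff{q}{p_\star}$ and $\payoff{p_\star}{q}>\payoff{q}{q}$. Hence $p_\star$ is an ESS, and $q$ is not a best reply to itself.
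\end{proof}

\section{Analysis of the Foraging game}

Throughout this section, $n\geq3$. With $H$ as in Eq.~\eqref{eq:H}, define on $[0,1]$
\[
G(p)=\frac{n}{H(p)},\qquad D(p)=-G'(p)=\frac{nH'(p)}{H(p)^2},\qquad K(p)=H(p)-H'(p).
\]
Both $H$ and $H'$ are positive, so $G$ is strictly decreasing and $D>0$. From $H(0)=n-1$, $H'(0)=n-2$, $H(1)=\binom n2$ and $H'(1)=\binom n3$, we obtain
\begin{equation}\label{eq:values}
G(0)=\frac n{n-1},\quad G(1)=\frac2{n-1},\quad D(0)=1-\frac1{(n-1)^2},\quad D(1)=\frac{2(n-2)}{3(n-1)}.
\end{equation}
For $n\geq6$, the polynomial $K$ has a unique zero $r_n\in(0,1)$, by Claim~\ref{claim:K} below. Set
\[
s_n=\begin{cases}1-D(1)=\dfrac{n+1}{3(n-1)}&\text{if } n\in\{3,4,5\},\\[2mm] 1-G(r_n)&\text{if } n\geq6,\end{cases}
\]
and
\[
\gamma_1=\frac{G(1)}{1-s}-1,\qquad \gamma_2=\frac{G(0)}{1-s}-1,\qquad \gamma_{\min}=\max\{0,\gamma_1\}.
\]
Note that $\gamma_{\min}<\gamma_2$. Our first theorem says when and where the payoff declines, and the second says by how much.

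\begin{theorem}\label{thm:foraging}
Consider the Foraging game with $n\geq3$ and $s\in[0,1)$. The ESS is unique for every $\gamma\geq0$. The payoff $\pi_\star$ is continuous on $[0,\infty)$ and strictly convex on $[\gamma_{\min},\gamma_2]$.
\begin{itemize}
\item If $s\geq s_n$, then $\pi_\star$ is strictly increasing on $[0,\infty)$.
\item If $s<s_n$, then $\pi_\star$ is strictly decreasing on $[\gamma_{\min},\gamma_{\max}]$, and strictly increasing on $[0,\gamma_{\min}]$ and on $[\gamma_{\max},\infty)$. Here
\[
\gamma_{\max}=\frac{G(p_s)}{1-s}-1>\gamma_{\min},
\]
where $p_s=0$ if $s\leq1/(n-1)^2$, and otherwise $p_s$ is the unique solution of $D(p)=1-s$ in $(0,1)$.
\end{itemize}
Moreover, $1/(n-1)^2<s_n<1/(n-3)^2$ for every $n\geq6$.
\end{theorem}

For example, if $n=3$ and $s<2/3$, then the interval of decline is given by
\[
\gamma_{\min}=\frac{s}{1-s},\qquad \gamma_{\max}=\min\left\{\frac{3}{2(1-s)},\sqrt{\frac3{1-s}}\right\}-1.
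\]

\begin{theorem}\label{thm:loss}
Let $n\geq3$, and let $b_n$ be the unique solution of $H(p)=n$ in $(0,1]$. For every $s\in[0,1)$ and all $0\leq\gamma<\gamma'$,
\[
\pi_\star(\gamma')\geq\frac{\pi_\star(\gamma)}{(n-1)b_n},
\]
with equality when $s=0$, $\gamma=0$ and $\gamma'=1/(n-1)$. Hence $L_n=1-\frac1{(n-1)b_n}$. Moreover, $1/(n-1)^2<L_n<s_n$ for every $n\geq6$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:foraging}}

Write $x=1-p$. Multiplying Eq.~\eqref{eq:H} by $x$ twice gives
\begin{equation}\label{eq:xH}
xH(p)=n-\sum_{j=0}^{n-1}p^j,\qquad x^2H(p)=nx-1+(1-x)^n=:N(x).
\end{equation}

We start by describing the ESS. Its uniqueness and the values $\gamma_1,\gamma_2$ are due to \cite[Lemmas~3 and~5]{VKarxiv}. We include a short derivation in the form that we need.

\begin{lemma}\label{lem:equilibrium}
For every $\gamma\geq0$ there is a unique ESS, and $\pi_\star(\gamma)=\gamma+p_\star(\gamma)$. We have $p_\star=1$ if $\gamma\leq\gamma_1$, $p_\star=0$ if $\gamma\geq\gamma_2$, and
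\begin{equation}\label{eq:indifference}
G(p_\star(\gamma))=(1-s)(1+\gamma)\qquad\text{for }\gamma\in[\gamma_{\min},\gamma_2].
\end{equation}
\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:payoffs}, $k\pi_\producer^{(k)}+(n-k)\pi_\scrounger^{(k)}=n\gamma+k$. Taking expectations and using symmetry, we get $\payoff pp=\gamma+p$.

A producer faces $Y\sim\calB(n-1,x)$ scroungers. By Eq.~\eqref{eq:xH},
\[
\bbE\pa{\frac1{1+Y}}=\int_0^1(p+xt)^{n-1}\,dt=\frac1n\sum_{j=0}^{n-1}p^j=1-\frac{x}{G(p)}.
\]
Therefore $\payoff1p=(1+\gamma)\pa{1-(1-s)x/G(p)}$. Since $\payoff1p-\payoff pp=x\,d(p)$, it follows that
\[
d(p)=1-\frac{(1-s)(1+\gamma)}{G(p)}
\]
for $p<1$, and by continuity also for $p=1$. This function is strictly decreasing, and Lemma~\ref{lem:ESS} gives the result.
\end{proof}

The next lemma is the key to both theorems.

\begin{lemma}\label{lem:convex}
The function $D$ is strictly decreasing on $[0,1]$.
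\end{lemma}
\begin{proof}
It suffices to show that $G''(p)>0$ for $p\in(0,1)$. By Eq.~\eqref{eq:xH}, $G=nx^2/N(x)$. Differentiating, with primes on $N$ denoting derivatives in $x$, we get
\begin{equation}\label{eq:derivatives}
D=n\,\frac{2xN-x^2N'}{N^2},\qquad G''=n\,\frac{2(xN'-N)^2-x^2N''N}{N^3}.
\end{equation}
Let $X\sim\calB(n,x)$. Each of the quantities in $G''$ has a probabilistic meaning:
\begin{align*}
N&=\bbE(X-1)+\Pr(X=0)=\bbE\pa{\max\{X-1,0\}}=\sum_{k=2}^n\Pr(X\geq k),\\
xN'-N&=1-p^n-nxp^{n-1}=\Pr(X\geq2),\\
x^2N''&=n(n-1)x^2p^{n-2}=2\Pr(X=2).
\end{align*}
Consequently,
\[
G''=\frac{2n}{N^3}\pa{\Pr(X\geq2)^2-\Pr(X=2)\sum_{k=2}^n\Pr(X\geq k)},
\]
which is positive by Claim~\ref{claim:binomial}.
\end{proof}

Let $p_0=p_\star(\gamma_{\min})$. As we shall see, the payoff declines somewhere exactly when $D(p_0)<1-s$. We now solve this inequality for $s$.

\begin{lemma}\label{lem:threshold}
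We have $D(p_0)<1-s$ if and only if $s<s_n$.
\end{lemma}
\begin{proof}
Note that $G-D=nK/H^2$. There are two cases.
\begin{itemize}
\item[(A)] If $1-s\leq G(1)$, then $\gamma_{\min}=\gamma_1$ and $p_0=1$. The inequality reads $D(1)<1-s$.
\item[(B)] If $1-s>G(1)$, then $\gamma_{\min}=0$, $G(p_0)=1-s$ and $p_0\in(0,1)$. The inequality reads $D(p_0)<G(p_0)$, that is, $K(p_0)>0$.
\end{itemize}
Suppose that $n\leq5$. By Claim~\ref{claim:K}, $K>0$ on $[0,1)$. So the inequality always holds in case (B), and $D(1)\leq G(1)$. Combining the two cases, it holds if and only if $1-s>D(1)$.

Suppose that $n\geq6$. By Claim~\ref{claim:K}, $K(1)<0$. So $D(1)>G(1)$, and the inequality never holds in case (A). In case (B), it holds if and only if $p_0<r_n$, that is, $1-s>G(r_n)$. Since $G(r_n)>G(1)$, this last condition by itself places us in case (B).
\end{proof}

\begin{lemma}\label{lem:size}
If $n\geq6$, then $s_n=1-D(r_n)$ and $1/(n-1)^2<s_n<1/(n-3)^2$.
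\end{lemma}
\begin{proof}
Since $K(r_n)=0$, we have $G(r_n)=D(r_n)$. By Lemma~\ref{lem:convex} and Eq.~\eqref{eq:values},
\[
s_n=1-D(r_n)>1-D(0)=\frac1{(n-1)^2}.
\]
For the upper bound, substitute $N'=n(1-p^{n-1})$ in Eq.~\eqref{eq:derivatives}. For $p\in(0,1)$, this gives
\[
1-D(p)=\frac{(nx-N)^2-n^2x^2p^{n-1}}{N^2}=\frac{(1-p^n)^2-n^2x^2p^{n-1}}{N^2}<\frac1{N^2}.
\]
By Claim~\ref{claim:K}, $r_n<2/n$. Hence, at $p=r_n$, we have $N>nx-1>n-3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:foraging}]
By Lemma~\ref{lem:equilibrium}, the ESS is unique, and $\pi_\star$ is continuous and has slope $1$ outside $[\gamma_{\min},\gamma_2]$. Inside this interval, differentiating Eq.~\eqref{eq:indifference} yields
\[
\pi_\star'(\gamma)=1-\frac{1-s}{D(p_\star(\gamma))},
\]
with one-sided derivatives at the endpoints. As $\gamma$ goes from $\gamma_{\min}$ to $\gamma_2$, the probability $p_\star$ decreases strictly from $p_0$ to $0$. By Lemma~\ref{lem:convex}, $\pi_\star'$ is then strictly increasing, so $\pi_\star$ is strictly convex there.

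If $s\geq s_n$, then Lemma~\ref{lem:threshold} gives $\pi_\star'(\gamma_{\min})\geq0$. Hence $\pi_\star'>0$ on $(\gamma_{\min},\gamma_2]$, which proves the first item.

If $s<s_n$, then $\pi_\star'(\gamma_{\min})<0$. When $s\leq1/(n-1)^2$, we have $1-s\geq D(0)$, so $\pi_\star'<0$ on all of $[\gamma_{\min},\gamma_2)$. Otherwise, $D(p_0)<1-s<D(0)$, and $\pi_\star'$ changes sign exactly once, when $p_\star=p_s\in(0,p_0)$. In both cases, Eq.~\eqref{eq:indifference} gives the stated value of $\gamma_{\max}$. This proves the second item, and the bounds on $s_n$ are those of Lemma~\ref{lem:size}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:loss}}

Since $H(0)<n\leq H(1)$, the number $b=b_n$ is well defined, and $G(b)=1$. Let
\[
\kappa=\frac1{(n-1)b}=\frac{G(0)-G(b)}{b}.
\]
Thus $\kappa$ is the average of $D$ over $[0,b]$, and by Lemma~\ref{lem:convex},
\begin{equation}\label{eq:kappa}
D(b)<\kappa<D(0)<1.
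\end{equation}
Define $v(p)=p-1+G(p)$. Then $v'=1-D>0$, $v(0)=\kappa b$ and $v(b)=b$. Therefore,
\begin{equation}\label{eq:v}
v(q)\geq\kappa b\geq\kappa\,v(p)\qquad\text{for all } q\in[0,1] \text{ and } p\in[0,b].
\end{equation}
This inequality will handle declines that start from $p_\star\leq b$. The following lemma handles the others.

\begin{lemma}\label{lem:Phi}
If $b\leq p\leq1$ and $0\leq q\leq p$, then
\[
\Phi(p,q):=q-1+\frac{H(p)}{H(q)}-\kappa p\geq0.
\]
\end{lemma}
\begin{proof}
We first check three sides of the domain. By Eq.~\eqref{eq:v}, $\Phi(b,q)=v(q)-\kappa b\geq0$. Next, $\Phi(p,p)=(1-\kappa)p>0$. Finally, $p\mapsto\Phi(p,0)$ is convex on $[0,1]$ and vanishes at $0$ and at $b$, so it is non-negative on $[b,1]$.

Assume that the minimum of $\Phi$ is negative. Then it is attained at a point with $b<p\leq1$ and $0<q<p$. In particular $n\geq4$, because $b_3=1$. At this point, $\partial_q\Phi=0$ and $\partial_p\Phi\leq0$, that is,
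\[
H(p)H'(q)=H(q)^2\qquad\text{and}\qquad H'(p)\leq\kappa H(q).
\]
In terms of $h=H'/H$, these conditions give
\begin{equation}\label{eq:h}
h(q)=\frac{H(q)}{H(p)}<1\qquad\text{and}\qquad h(p)\leq\kappa\,h(q).
\end{equation}

Suppose that $n\geq5$. By Eq.~\eqref{eq:h}, $1-h(p)>1-h(q)>0$, and so
\[
K(p)=H(p)(1-h(p))>H(q)(1-h(q))=K(q).
\]
This is impossible, since $K$ is decreasing by Claim~\ref{claim:K}.

Suppose that $n=4$, so that $H(t)=3+2t+t^2$. For $t\in[0,1]$, we have $3H'(t)-2H(t)=2t(1-t)\geq0$ and $3H(t)-4H'(t)=1-2t+3t^2>0$. Hence $2/3\leq h<3/4$. Moreover, $b=\sqrt2-1$, so $\kappa=(\sqrt2+1)/3<8/9$. Therefore $\kappa h(q)<2/3\leq h(p)$, which contradicts Eq.~\eqref{eq:h}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
We need to show that $\pi_\star(\gamma')\geq\kappa\,\pi_\star(\gamma)$. The payoff is positive and $\kappa<1$, so we may assume that $\pi_\star(\gamma')<\pi_\star(\gamma)$. As $\pi_\star$ increases on $[0,\gamma_{\min}]$ and on $[\gamma_2,\infty)$, this forces $\gamma'>\gamma_{\min}$ and $\gamma<\gamma_2$. Replacing $\gamma$ by $\max\{\gamma,\gamma_{\min}\}$ can only raise $\pi_\star(\gamma)$, and replacing $\gamma'$ by $\min\{\gamma',\gamma_2\}$ can only lower $\pi_\star(\gamma')$. We may thus assume that $\gamma_{\min}\leq\gamma<\gamma'\leq\gamma_2$.

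Let $p=p_\star(\gamma)$, $q=p_\star(\gamma')<p$ and $\lambda=H(p)/H(q)>1$. By Eq.~\eqref{eq:indifference}, $1+\gamma'=\lambda(1+\gamma)$. Hence
\[
\pi_\star(\gamma')-\kappa\,\pi_\star(\gamma)=q-1+\lambda(1+\gamma)-\kappa(p+\gamma)=\Phi(p,q)+(\lambda-\kappa)\gamma.
\]
If $p\geq b$, this is non-negative by Lemma~\ref{lem:Phi}. If $p<b$, we use $\gamma=G(p)/(1-s)-1\geq G(p)-1$ and $\lambda G(p)=G(q)$ to obtain
\[
\Phi(p,q)+(\lambda-\kappa)\gamma\geq\Phi(p,q)+(\lambda-\kappa)(G(p)-1)=v(q)-\kappa\,v(p),
\]
which is non-negative by Eq.~\eqref{eq:v}.

When $s=0$, we have $\gamma_{\min}=0$ and $\gamma_2=1/(n-1)$. Lemma~\ref{lem:equilibrium} gives $\pi_\star(0)=b$ and $\pi_\star(\gamma_2)=1/(n-1)=\kappa b$. So equality is attained, and $L_n=1-\kappa$.

Finally, let $n\geq6$. Since $G(r_n)=1-s_n<1=G(b)$, we have $b<r_n$. By Eq.~\eqref{eq:kappa} and Lemmas~\ref{lem:convex} and~\ref{lem:size},
\[
\frac1{(n-1)^2}=1-D(0)<L_n<1-D(b)<1-D(r_n)=s_n.\qedhere
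\]
\end{proof}

\subsection{Technical Claims}

The first claim is a standard consequence of an increasing failure rate \cite{BP}. We prove it because we need the strict inequality.

\begin{claim}\label{claim:binomial}
Let $X\sim\calB(n,x)$ with $n\geq3$ and $0<x<1$. Then
\[
\Pr(X=2)\sum_{k=2}^n\Pr(X\geq k)<\Pr(X\geq2)^2.
\]
\end{claim}
\begin{proof}
Let $\mu_k=\Pr(X=k)$. The ratio $\mu_{k+1}/\mu_k=\frac{n-k}{k+1}\cdot\frac{x}{1-x}$ decreases with $k$. Hence $\mu_{k+i}/\mu_k\leq\mu_{2+i}/\mu_2$ whenever $k\geq2$ and $0\leq i\leq n-k$. For $2\leq k\leq n$, this gives
\[
\frac{\Pr(X\geq k)}{\mu_k}=\sum_{i=0}^{n-k}\frac{\mu_{k+i}}{\mu_k}\leq\sum_{i=0}^{n-2}\frac{\mu_{2+i}}{\mu_2}=\frac{\Pr(X\geq2)}{\mu_2}.
\]
The inequality is strict for $k\geq3$, since the second sum has more terms. Multiplying by $\mu_2\mu_k$ and summing over $k$ proves the claim.
\end{proof}

\begin{claim}\label{claim:K}
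The polynomial $K=H-H'$ has the following properties.
\begin{itemize}
\item[(a)] If $n\in\{3,4,5\}$, then $K>0$ on $[0,1)$.
\item[(b)] If $n\geq5$, then $K$ is strictly decreasing on $[0,1]$.
\item[(c)] If $n\geq6$, then $K$ has a unique zero $r_n$ in $[0,1]$, and $0<r_n<2/n$.
\end{itemize}
\end{claim}
\begin{proof}
The coefficient of $p^j$ in $K$ is $(n-1-j)-(j+1)(n-2-j)$, so
\begin{equation}\label{eq:K}
K(p)=\sum_{j=0}^{n-2}\big(1-j(n-2-j)\big)p^j.
\end{equation}
For $n=3,4,5$, this equals $1+p$, $1+p^2$ and $(1-p)^2(1+p)$, respectively, which proves (a).

Let $n\geq5$. The coefficients in Eq.~\eqref{eq:K} with $1\leq j\leq n-3$ are negative, and those with $j=1$ and $j=n-3$ both equal $-(n-4)$. Keeping only these two negative terms, we get for $p\in[0,1)$
\[
K'(p)\leq(n-2)p^{n-3}-(n-4)\pa{1+(n-3)p^{n-4}}<0,
\]
because $1+(n-3)p^{n-4}>(n-2)p^{n-3}$. This proves (b).

Let $n\geq6$ and $p\in(0,1)$. The terms with $j\geq3$ have a negative sum, since the only positive one, $p^{n-2}$, is smaller than $(n-4)p^{n-3}$. Hence $K(p)<1-(n-4)p-(2n-9)p^2$, and in particular $K(2/n)<36/n^2-1\leq0$. Together with $K(0)=1$ and (b), this proves (c).
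\end{proof}

\section{Analysis of the Company game}

\subsection{Preliminaries}\label{sec:prelim}

Fix $n\geq2$ and $s\in[1/n,1)$, and let $w=(1-s)/(n-1)$, so that $0<w\leq s$. Let $Z_1,\dots,Z_{n-1}$ be independent variables, each taking the values $1$, $a$ and $0$ with probabilities $\rho p$, $\rho(1-p)$ and $1-\rho$. With $W=w\sum_jZ_j$, Eq.~\eqref{eq:company} gives
\[
\payoff0p(\gamma)=\rho\,\bbE\,\phi(\gamma(as+W))+(1-\rho)\,\bbE\,\phi(\gamma W).
\]
To obtain $\payoff1p(\gamma)$, replace $as$ by $s$ and subtract $c$. Thus $d(p)=\Delta(p,\gamma)-c$, where
\begin{equation}\label{eq:Delta}
\Delta(p,\gamma)=\rho\,\bbE\big[\phi(\gamma(s+W))-\phi(\gamma(as+W))\big].
\end{equation}
For any function $f$, the expectation $\bbE f(W)$ is a polynomial in $p$, and
\[
\frac{d}{dp}\bbE f(W)=(n-1)\rho\;\bbE\big[f(\widetilde W+w)-f(\widetilde W+aw)\big],\qquad\text{where } \widetilde W=w\sum_{j\leq n-2}Z_j.
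\]
Since $\phi$ is non-decreasing, $\payoff0p(\gamma)$ and $\payoff1p(\gamma)$ are non-decreasing in both $p$ and $\gamma$. Since $\phi$ is concave, the bracket in Eq.~\eqref{eq:Delta} is non-increasing in $W$, so $\partial_p\Delta\leq0$. If $\phi$ is strictly concave, then $\partial_p\Delta<0$. In that case, by Lemma~\ref{lem:ESS}, the ESS is unique and depends continuously on $\gamma$.

\subsection{The exact threshold for $\phi:x\mapsto1-\exp(-2x)$}

For $a,\rho\in(0,1)$, define
\[
\Lambda(\gamma)=\frac{1-\rho+\rho e^{-2as\gamma}}{\rho\pa{e^{-2as\gamma}-e^{-2s\gamma}}}>1.
\]
The function
\[
\log\Lambda(\gamma)=\log\pa{(1-\rho)e^{2as\gamma}+\rho}-\log\pa{1-e^{-2(1-a)s\gamma}}-\log\rho
\]
is strictly convex, and tends to infinity at both ends of $(0,\infty)$. So $\Lambda$ strictly decreases up to a unique minimizer $\gamma^\dagger$, and strictly increases afterwards. For $a=\rho=1/2$ we have $\gamma^\dagger=\ln(1+\sqrt2)/s$. In that case, and for $n=2$, the expression $1-c\Lambda$ used below is the payoff computed in the proof of \cite[Theorem~15]{VKarxiv}.

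\begin{theorem}\label{thm:exp}
Consider the Company game with $\phi(x)=1-e^{-2x}$, $n\geq2$, $s\in[1/n,1)$ and $a,\rho\in(0,1)$. The ESS is unique for every $\gamma>0$. Let
\[
c^\dagger=\rho\pa{e^{-2as\gamma^\dagger}-e^{-2s\gamma^\dagger}}\pa{1-\rho+\rho e^{-2aw\gamma^\dagger}}^{n-1}.
\]
If $c\geq c^\dagger$, then $\pi_\star$ is strictly increasing. If $0<c<c^\dagger$, then $\pi_\star$ is strictly decreasing on a bounded interval of positive length, and strictly increasing on each side of it.
\end{theorem}
\begin{proof}
Uniqueness holds because $\phi$ is strictly concave. With $M=\bbE\,e^{-2\gamma W}$, we have
\[
1-\payoff0p=\pa{1-\rho+\rho e^{-2as\gamma}}M,\qquad \Delta(p,\gamma)=\rho\pa{e^{-2as\gamma}-e^{-2s\gamma}}M.
\]
Hence $c^\dagger=\Delta(0,\gamma^\dagger)$, and
\begin{equation}\label{eq:Lambda}
\payoff0p=1-\Lambda\,\Delta(p,\gamma),\qquad \payoff11=1-c\Lambda-(\Lambda-1)(\Delta(1,\gamma)-c).
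\end{equation}
We apply Eq.~\eqref{eq:Lambda} in the three cases of Lemma~\ref{lem:ESS}.
\begin{itemize}
\item If $\Delta(1,\gamma)\geq c$, then $\pi_\star=\payoff11$, and $\payoff00\leq\payoff01\leq\payoff11\leq1-c\Lambda$.
\item If $\Delta(1,\gamma)<c<\Delta(0,\gamma)$, then $\pi_\star=\payoff0{p_\star}=1-c\Lambda$, and $\payoff00<1-c\Lambda<\payoff11$.
\item If $\Delta(0,\gamma)\leq c$, then $\pi_\star=\payoff00\geq1-c\Lambda$.
\end{itemize}
In every case, $\pi_\star=\max\{\payoff00,\min\{1-c\Lambda,\payoff11\}\}$. The functions $\payoff00$ and $\payoff11$ are strictly increasing in $\gamma$, and so is $1-c\Lambda$ on $(0,\gamma^\dagger]$. Therefore $\pi_\star$ is strictly increasing on $(0,\gamma^\dagger]$.

On $[\gamma^\dagger,\infty)$, for each fixed $p$, the function $\Delta(p,\gamma)=(1-\payoff0p)/\Lambda$ strictly decreases to $0$. If $c\geq c^\dagger$, then $\pi_\star=\payoff00$ on this whole range, so $\pi_\star$ is strictly increasing everywhere.

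If $c<c^\dagger$, let $\beta>\gamma^\dagger$ solve $\Delta(0,\beta)=c$, and let $\alpha$ be the least $\gamma\geq\gamma^\dagger$ with $\Delta(1,\gamma)\leq c$. Since $\Delta(1,\beta)<c$, we have $\alpha<\beta$. Then $\pi_\star$ equals $\payoff11$ on $[\gamma^\dagger,\alpha)$ and $\payoff00$ on $[\beta,\infty)$. On $[\alpha,\beta]$ it equals $1-c\Lambda$, which is strictly decreasing.
\end{proof}

\section{A Necessary and Sufficient Condition on the Utility Function}

\begin{theorem}\label{thm:utility}
Consider the Company game with $n\geq2$ and $s\in[1/n,1)$. Let $\phi$ be continuous, non-decreasing and concave, and let $\psi(t)=\phi(e^t)$.
\begin{itemize}
\item[(a)] If $\psi$ is convex, then there is no reversal, for any $a\in[0,1)$, $\rho\in(0,1]$ and $c>0$.
\item[(b)] If $\psi$ is not convex, then there are $a\in(0,1)$ and $0<\gamma<\gamma'$ with the following property. For every sufficiently small $\rho>0$ there is a cost $c>0$ such that producing is strictly dominant at $\gamma$, scrounging is strictly dominant at $\gamma'$, and $\pi_\star(\gamma')<\pi_\star(\gamma)$. If $\phi$ is bounded and non-constant, then such $\gamma,\gamma'$ exist for every $a\in(0,1)$.
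\item[(c)] If $\phi$ in (b) is strictly concave and continuously differentiable on $(0,\infty)$, then the Reverse-Correlation phenomenon occurs on a subinterval of $[\gamma,\gamma']$.
\end{itemize}
\end{theorem}

Part (a) covers, for example, $\log(1+x)$ and $x^\theta$ with $0<\theta\leq1$. The case $\phi(x)=x$ with $n=2$ was treated in \cite[SI, Section~3.2]{VKarxiv}.

\begin{proof}[Proof of (a)]
For $y>z\geq0$, the difference $\phi(\gamma y)-\phi(\gamma z)$ is non-decreasing in $\gamma$. This follows from the convexity of $\psi$ if $z>0$, and from the monotonicity of $\phi$ if $z=0$. Hence $\Delta(p,\gamma)$ is non-decreasing in $\gamma$.

Let $p$ and $p'$ be ESSs at $\gamma$ and $\gamma'>\gamma$, respectively. If $p'<p$, then by Eq.~\eqref{eq:nash},
\[
c\geq\Delta(p',\gamma')\geq\Delta(p,\gamma')\geq\Delta(p,\gamma)\geq c.
\]
The non-increasing polynomial $\Delta(\cdot,\gamma')$ then equals $c$ on $[p',p]$, and hence everywhere. So there is no ESS at $\gamma'$, a contradiction. Thus $p'\geq p$. By Eq.~\eqref{eq:nash} and the monotonicity established in Section~\ref{sec:prelim},
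\[
\payoff{p'}{p'}(\gamma')=\max\{\payoff0{p'}(\gamma'),\payoff1{p'}(\gamma')\}\geq\max\{\payoff0p(\gamma),\payoff1p(\gamma)\}=\payoff pp(\gamma).\qedhere
\]
\end{proof}

\begin{proof}[Proof of (b)]
Adding a constant to $\phi$, we may assume that $\phi(0)=0$. Given $a\in(0,1)$, let $g(y)=\phi(y)-\phi(ay)\geq0$.

We first choose $a$ so that $g$ fails to be non-decreasing on $(0,\infty)$. Since $\psi$ is continuous and not convex, it is not midpoint convex. So $\psi(t+\tau)-\psi(t)<\psi(t)-\psi(t-\tau)$ for some $t$ and some $\tau>0$. With $a=e^{-\tau}$, this says that $g(e^{t+\tau})<g(e^t)$. If $\phi$ is bounded and non-constant, then any $a\in(0,1)$ works. Indeed, $g(y)\to0$ as $y\to\infty$, while $g\equiv0$ would give $\phi(y)=\lim_k\phi(a^ky)=0$ for all $y$.

Next, we choose $\gamma$ and $\gamma'$. There are $0<\alpha<\beta$ with $g(s\alpha)>g(s\beta)$. Decreasing $\beta$ if necessary, we may assume by continuity that $g(su)>0$ for all $u\in[\alpha,\beta]$. Then also $g(wu)>0$ for these $u$. Otherwise $\phi$, being concave and non-decreasing, would be constant on $[awu,\infty)$, and $w\leq s$ would give $g(su)=0$. Let
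\[
m=\min_{u\in[\alpha,\beta]}g(wu)>0,\qquad U(u)=\phi(asu)+(n-1)\phi(awu).
\]
Divide $[\alpha,\beta]$ into finitely many intervals, on each of which $U$ varies by less than $(n-1)m$. At least one of them, $[\gamma,\gamma']$, satisfies
\begin{equation}\label{eq:choice}
g(s\gamma)>g(s\gamma')\qquad\text{and}\qquad U(\gamma)+(n-1)g(w\gamma)>U(\gamma').
\end{equation}

Finally, set $c=\rho\,(g(s\gamma)+g(s\gamma'))/2$, and let $\rho\to0$ with $n,s,a,\gamma,\gamma'$ fixed. Whatever strategies the other workers use, all of them fail with probability $1-O(\rho)$. So at capability $u\in\{\gamma,\gamma'\}$, a worker's gain from producing rather than scrounging is $\rho\,g(su)-c+O(\rho^2)$, uniformly over these strategies. By Eq.~\eqref{eq:choice}, for small $\rho$ this gain is positive at $\gamma$ and negative at $\gamma'$. This proves strict dominance, and the unique ESSs are $p_\star(\gamma)=1$ and $p_\star(\gamma')=0$.

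Two or more workers succeed with probability $O(\rho^2)$. Hence
\begin{align*}
\pi_\star(\gamma)&=\payoff11(\gamma)>\payoff01(\gamma)=\rho\big(U(\gamma)+(n-1)g(w\gamma)\big)+O(\rho^2),\\
\pi_\star(\gamma')&=\payoff00(\gamma')=\rho\,U(\gamma')+O(\rho^2).
\end{align*}
By Eq.~\eqref{eq:choice}, $\pi_\star(\gamma')<\pi_\star(\gamma)$ for all sufficiently small $\rho$.
\end{proof}

\begin{proof}[Proof of (c)]
By Section~\ref{sec:prelim}, the ESS is unique and $p_\star$ is continuous. Let $u_1$ be the largest point of $[\gamma,\gamma']$ at which $p_\star=1$, and let $u_0$ be the smallest point of $[u_1,\gamma']$ at which $p_\star=0$. Then $u_1<u_0$, and by (b),
\[
\pi_\star(u_1)=\payoff11(u_1)\geq\payoff11(\gamma)>\payoff00(\gamma')\geq\payoff00(u_0)=\pi_\star(u_0).
\]
For $u\in(u_1,u_0)$, we have $\Delta(p_\star(u),u)=c$. Since $\Delta$ is continuously differentiable and $\partial_p\Delta<0$, the implicit function theorem shows that $p_\star$, and hence $\pi_\star$, is continuously differentiable on $(u_1,u_0)$. By the mean value theorem, $\pi_\star'$ is negative at some point of this interval, and therefore on a neighborhood of that point.
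\end{proof}

\end{document}
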